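\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress,square,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Reg}{\mathrm{R}}

\title{On the Regret of Perturbations in Stochastic Multi-armed Bandits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Kim and Tewari (2019), which bounds the regret of Follow-The-Perturbed-Leader with sub-Weibull perturbations and sub-Gaussian rewards. The proof consists of a counting argument and one estimate obtained by completing a square. The same estimate handles the optimal and the suboptimal arm. It holds over the whole parameter range, including an endpoint at which the original calculation loses a logarithm. The companion theorem on bounded perturbations follows by substitution.
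\end{abstract}

\section{Introduction}

A learner can explore by adding noise to its estimates and then acting greedily. In online learning this idea goes back to \citet{hannan} and \citet{kalai}. In stochastic bandits its best known instance is Thompson sampling \citep{thompson} with Gaussian posteriors, analyzed by \citet{ag13}.

\citet{kt} extended that analysis to sub-Weibull($p$) perturbations and sub-Gaussian rewards. Their main theorem \citep[Theorem 3]{kt} gives a polylogarithmic instance-dependent regret bound and the worst-case bound $O(\sqrt{KT}(\log K)^{1/p})$. The difficulty is that the optimal arm may be underestimated and then neglected for a long time. The standard treatment expresses this cost as a series of expected odds, one for each pull of the optimal arm \citep{ag13,giro,ls}. Most of the work goes into bounding that series.

In this paper we prove the theorem with two simplifications. First, we set aside the rounds with a large perturbation on either of the two arms being compared. Only a small set of \emph{bad sample sizes} can then cause regret, so there is no need to show that the odds decay. Second, we bound the total cost of these sample sizes by replacing $x^2/2$ with its tangent at the integer $\lceil x\rceil$. The sub-Gaussian assumption then applies directly, and what remains is the series $\sum_k k^{-2}$. No integration against reward tails, peeling, or maximal inequality is needed.

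The underlying tools are not new. Placing a threshold between two means and charging waiting times to pulls of the optimal arm are ideas of \citet{ag12,ag13}. \citet{giro} cap these waiting times at the horizon and treat small sample sizes separately. Comparing $e^{x^2/2}$ with a combination of the functions $e^{\lambda x-\lambda^2/2}$ is the method of mixtures \citep{rs,dkl}, which also has discrete versions \citep{howard}. Our contribution is the sharp estimate in Lemma~\ref{lem:sum} and an argument that needs no other concentration bound.

\section{Problem Setup}

There are $K\ge2$ arms and $T\ge1$ rounds. Each arm $j$ has an i.i.d.\ sequence of rewards with mean $\mu_j$, drawn in advance, and its $n$-th pull reveals the $n$-th reward. Let $\hat\mu_{j,n}$ be the average of the first $n$ rewards, with $\hat\mu_{j,0}=0$. Let $A_t$ be the arm pulled in round $t$, and $T_j(t)$ the number of pulls of arm $j$ in the first $t$ rounds. Arm 1 is optimal, $\Delta_i=\mu_1-\mu_i$, and the regret is $\Reg(T)=\sum_i\Delta_i\E[T_i(T)]$.

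\begin{definition}[sub-Gaussian]\label{def:subg}
A random variable $X$ is 1-sub-Gaussian if $\E[e^{\lambda(X-\E X)}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.
\end{definition}

Throughout, the rewards are 1-sub-Gaussian and, unless stated otherwise, their means lie in $[0,1]$. This includes the $[0,1]$-valued rewards in the setup of \citet{kt}, and it allows unbounded rewards. Their definition of sub-Gaussianity is phrased in terms of tails, but the property they use is Hoeffding's bound for every sample size \citep[Lemma 1]{kt}. That property is equivalent to Definition~\ref{def:subg} (Appendix~\ref{app:subg}).

Let $Z_{jt}$ be i.i.d.\ copies of a perturbation $Z$, independent of the rewards. Follow-The-Perturbed-Leader (FTPL) via $Z$ plays
\begin{equation}\label{eq:alg}
A_t\in\arg\max_{j}\theta_j(t),\qquad
\theta_j(t)=\hat\mu_{j,n}+\frac{Z_{jt}}{\sqrt{1\vee n}}\quad\text{with } n=T_j(t-1),
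\end{equation}
where ties are broken by any fixed rule. This is Algorithm 1-(ii) of \citep{kt}.

\section{Stochastic Bandits}

We state the theorem, review how its main difficulty has been handled before, and then present the two results that replace those calculations. Appendices~\ref{app:sum}--\ref{app:main} contain the complete proof.

\subsection{Follow-The-Perturbed-Leader and Earlier Analyses}

\begin{theorem}[FTPL via sub-Weibull Perturbation \citep{kt}, Proof in Appendix~\ref{app:main}]\label{thm:main}
Let $0<p\le q\le2$ and $\sigma>0$, with $\sigma\ge1$ if $q=2$. Suppose that for all $x\ge0$,
\begin{equation}\label{eq:tails}
\Prob(|Z|\ge x)\le C_a\,e^{-x^p/(2\sigma^p)},\qquad
\Prob(Z\ge x)\ge e^{-x^q/(2\sigma^q)}/C_b .
\end{equation}
Then there is a constant $C=C(p,q,\sigma,C_a,C_b)$ such that FTPL via $Z$ satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le C\sum_{\Delta_i>0}\Big(\frac{[\log(e\vee T\Delta_i^2)]^{2/p}}{\Delta_i}+\Delta_i\Big),
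\qquad
\Reg(T)\le C\sqrt{KT}\,(\log K)^{1/p}.
\end{equation}
\end{theorem}

\paragraph{Relation to the printed statement}
We have made two corrections. Both are necessary, and both agree with the proof in \citep[Appendix A.1]{kt}.

(1) The lower tail bound is printed there for $|Z|$ but applied to $Z$. For symmetric perturbations the two versions differ only by a factor 2 in $C_b$. Without symmetry, the printed version allows linear regret (Appendix~\ref{app:counter}).

(2) The logarithm must be truncated, since otherwise the bound for $p=2$ is negative for small gaps. The truncation corresponds to the term $1/\Delta_i$ in the last display of their proof.

As in that proof, the constant depends on $C_a$ and $C_b$. We do not need their assumption $\E[Z]=0$.

\paragraph{The series of odds}
Let $Q_n$ be the conditional probability that the index of arm 1, after $n$ pulls, exceeds a threshold between $\mu_i$ and $\mu_1$. The general theorems of \citet[Theorem 1]{giro} and \citet[Theorem 36.2]{ls} reduce the underestimation problem to a series of the form $\sum_n\E[1/Q_n-1]$, which must then be bounded for the algorithm at hand. \citet{kt} split each expectation into three integrals, and treat the hardest by a substitution and Fubini's theorem. At the endpoint $q=2$, $\sigma=1$, this leads to
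\[
\int_0^\infty e^{-(v+s)^2/2}\,v\,e^{v^2/2}\,dv=s^{-2}e^{-s^2/2},\qquad s=\sqrt n\,\Delta_i/3 .
\]
They bound this integral by a constant times $e^{-s^2/2}$, which fails for small $s$. Its sum over $n\ge1$ has order $\Delta_i^{-2}\log(1/\Delta_i)$ for small gaps, which is too large for \eqref{eq:main}. The endpoint does occur, namely for the symmetric Rayleigh law $\Prob(|Z|\ge x)=e^{-x^2/2}$.

Later analyses of related algorithms meet the same obstacle. \citet{mots} inflate the sampling variance for sub-Gaussian rewards, and treat clipped Rayleigh sampling for Gaussian rewards. \citet{expts} add a lower confidence bound to the decomposition. \citet{wang} uses the inequality $\E[e^{\lambda W^2/2}]\le(1-\lambda)^{-1/2}$ for centered 1-sub-Gaussian $W$. This requires $\lambda<1$, and hence inflation again.

\subsection{One Estimate and One Count}

The following lemma is our only concentration bound.

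\begin{lemma}[Proof in Appendix~\ref{app:sum}]\label{lem:sum}
Let $W_1,W_2,\dots$ be centered 1-sub-Gaussian random variables, not necessarily independent. Let $\epsilon>0$ and $D_n=(W_n-\epsilon\sqrt n)\vee0$. Then
\[
\sum_{n\ge1}\E\big[\I\{D_n>0\}\,e^{D_n^2/2}\big]\le 6/\epsilon^2 .
\]
\end{lemma}

The closest earlier estimate we know is due to \citet[Section 4.1]{bianjun}, who meet exactly this sum in their analysis of Maillard sampling. They bound it by $O(\epsilon^{-2}(1+\log(1+\epsilon^{-2})))$ through peeling, and they modify their algorithm to avoid the logarithm. Lemma~\ref{lem:sum} removes both the peeling and the logarithm.

Counting now gives a bound with explicit constants, in which $p$, $q$ and $\sigma$ play no role.

\begin{theorem}[Number of Suboptimal Pulls, Proof in Appendix~\ref{app:count}]\label{thm:count}
Let the means be arbitrary real numbers, and suppose that
\begin{equation}\label{eq:anti}
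\Prob(Z\ge x)\ge e^{-x^2/2}/B\qquad\text{for } 0\le x\le\sqrt{2\log T}.
\end{equation}
Then for every arm $i$ with $\Delta_i>0$ and every $u\ge0$, FTPL via $Z$ satisfies
\[
\E[T_i(T)]\le T\,\Prob(|Z|>u)+1+Be^{\mu_1^2/2}+\frac{16(1+B)(u^2+6)}{\Delta_i^2}.
\]
\end{theorem}

Theorem~\ref{thm:main} follows by choosing $u$ so that the first term is $O(\Delta_i^{-2})$. The term $Be^{\mu_1^2/2}$ pays for the wait until the first pull of arm 1. Some dependence on $\mu_1$ is unavoidable for unrestricted means, because \eqref{eq:alg} starts every estimate at zero.

\paragraph{Gaussian perturbation}
The proof of Theorem~\ref{thm:main} uses the lower tail bound only through \eqref{eq:anti}. It therefore gives \eqref{eq:main} with $p=2$ for $Z\sim\mathcal N(0,s^2)$ and every $s>1$, since $\Prob(Z\ge x)\ge(2\pi s^2)^{-1/2}e^{-(x+1)^2/(2s^2)}$. The case $s=1$ is listed in \citep[Corollary 4]{kt}, but it does not satisfy the hypothesis of their main theorem, and we do not treat it. For Gaussian rewards it is covered by \citet{expts}.

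\paragraph{Bounded perturbation}
\citet[Theorem 5]{kt} analyze their Randomized Confidence Bound algorithm by a second proof with a different decomposition. Since \eqref{eq:anti} is required only up to $\sqrt{2\log T}$, that result is also a special case of Theorem~\ref{thm:count}.

\begin{corollary}[FTPL via Bounded Perturbation \citep{kt}, Proof in Appendix~\ref{app:bdd}]\label{cor:bdd}
Let $T\ge2$ and $\eta\ge0$. Let $Y\in[-1,1]$ be a random variable with $\rho=\Prob\big(Y\ge\sqrt{2/(2+\eta)}\big)>0$. Then FTPL via $Z=\sqrt{(2+\eta)\log T}\;Y$ satisfies, for some $C=C(\eta,\rho)$,
\[
\Reg(T)\le C\sum_{\Delta_i>0}\Big(\frac{\log T}{\Delta_i}+\Delta_i\Big),\qquad
\Reg(T)\le C\sqrt{KT\log T}.
\]
\end{corollary}

\section{Conclusion}

The regret bounds of Kim and Tewari for sub-Weibull and for bounded perturbations follow from a single count of bad sample sizes. Working with the moment generating function, without first converting it to a tail bound, keeps the required estimate short and covers the endpoint $q=2$, $\sigma=1$. Lemma~\ref{lem:sum} does not refer to any algorithm, so it may also shorten other analyses of randomized exploration.

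\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2012)]{ag12}
S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. In \emph{COLT}, 2012.

\bibitem[Agrawal and Goyal(2013)]{ag13}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.

\bibitem[Bian and Jun(2022)]{bianjun}
J.~Bian and K.-S.~Jun. Maillard sampling: Boltzmann exploration done optimally. In \emph{AISTATS}, 2022. arXiv:2111.03290.

\bibitem[de~la Pe\~na et~al.(2004)]{dkl}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32, 2004.

\bibitem[Hannan(1957)]{hannan}
J.~Hannan. Approximation to Bayes risk in repeated play. \emph{Contributions to the Theory of Games}, 3, 1957.

\bibitem[Howard et~al.(2021)]{howard}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.

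\bibitem[Jin et~al.(2021)]{mots}
T.~Jin, P.~Xu, J.~Shi, X.~Xiao, and Q.~Gu. MOTS: Minimax optimal Thompson sampling. In \emph{ICML}, 2021. arXiv:2003.01803.

\bibitem[Jin et~al.(2022)]{expts}
T.~Jin, P.~Xu, X.~Xiao, and A.~Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. In \emph{NeurIPS}, 2022. arXiv:2206.03520.

\bibitem[Kalai and Vempala(2005)]{kalai}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[Kim and Tewari(2019)]{kt}
B.~Kim and A.~Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. In \emph{NeurIPS}, 2019. arXiv:1902.00610.

\bibitem[Kveton et~al.(2019)]{giro}
B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. In \emph{ICML}, 2019. arXiv:1811.05154.

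\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Robbins and Siegmund(1970)]{rs}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Thompson(1933)]{thompson}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

\bibitem[Wang(2026)]{wang}
K.~Wang. MINTS: Minimalist Thompson sampling. arXiv:2606.01655, 2026.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
\begin{proof}
If $x>0$ and $k=\lceil x\rceil$, then $(k-x)^2\le1$, that is, $x^2/2\le 1/2+kx-k^2/2$. Hence
\[
\I\{D_n>0\}\,e^{D_n^2/2}\le\sqrt e\sum_{k\ge1}e^{k(W_n-\epsilon\sqrt n)-k^2/2}.
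\]
Since $\E[e^{kW_n-k^2/2}]\le1$, the sum in the lemma is at most
\[
\sqrt e\sum_{k\ge1}\sum_{n\ge1}e^{-k\epsilon\sqrt n}
\le\sqrt e\sum_{k\ge1}\int_0^\infty e^{-k\epsilon\sqrt s}\,ds
=\sqrt e\sum_{k\ge1}\frac{2}{k^2\epsilon^2}\le\frac6{\epsilon^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}
\begin{proof}
Put $\epsilon=\Delta_i/4$ and $y=\mu_i+2\epsilon=\mu_1-2\epsilon$. For $n\ge1$, measure the underestimation of arm 1 and the overestimation of arm $i$ by
\[
D_{1,n}=\sqrt n\,(\mu_1-\hat\mu_{1,n}-\epsilon)\vee0,\qquad
D_{i,n}=\sqrt n\,(\hat\mu_{i,n}-\mu_i-\epsilon)\vee0,
\]
and set $D_{1,0}=|\mu_1|$ and $D_{i,0}=0$. The \emph{bad sample sizes} of arm $j\in\{1,i\}$ are
\[
S_j=\{n\ge0:\ n\le u^2/\epsilon^2\ \text{ or }\ D_{j,n}>0\}.
\]
The variables $\pm\sqrt n(\hat\mu_{j,n}-\mu_j)$ are centered and 1-sub-Gaussian. Also, at most $u^2/\epsilon^2$ positive elements of $S_j$ have $D_{j,n}=0$. So Lemma~\ref{lem:sum} gives
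\begin{equation}\label{eq:weight}
\E|S_j|\le\E\sum_{n\in S_j}e^{D_{j,n}^2/2}\le e^{D_{j,0}^2/2}+\frac{u^2+6}{\epsilon^2}.
\end{equation}

\emph{Counting the pulls.} Consider a round $t$ with $Z_{it}\le u$ and $Z_{1t}\ge-u$. A sample size $n$ that is not bad satisfies $u/\sqrt n<\epsilon$ and $D_{j,n}=0$, so
\[
T_i(t-1)\notin S_i\ \Rightarrow\ \theta_i(t)<y,\qquad
T_1(t-1)\notin S_1\ \Rightarrow\ \theta_1(t)>y.
\]
If arm $i$ is pulled in such a round and $T_i(t-1)\notin S_i$, then all indices are below $y$, and therefore $T_1(t-1)\in S_1$. Define
\[
O_{t,n}=\Big\{T_1(t-1)=n,\ \max_{j\ne1}\theta_j(t)<y\Big\},\qquad
N_n=\sum_{t=1}^T\I\{O_{t,n}\}.
\]
Arm $i$ is pulled at most once at each sample size, so
\begin{equation}\label{eq:count}
T_i(T)\le\sum_{t=1}^T\I\{Z_{it}>u\text{ or }Z_{1t}<-u\}+|S_i|+\sum_{n\in S_1}N_n .
\end{equation}

\emph{Waiting for arm 1.} Fix $n\ge0$ and condition on the collection $\mathcal X$ of all reward sequences, which determines $S_1$ and $D_{1,n}$. The event $O_{t,n}$ then depends only on perturbations other than $Z_{1t}$, so it is independent of $Z_{1t}$. On $O_{t,n}\cap\{Z_{1t}\ge D_{1,n}\}$ we have $\theta_1(t)\ge\mu_1-\epsilon>y$, so round $t$ is the $(n+1)$-th pull of arm 1. This happens for at most one $t$. Summing the probabilities over $t$ gives $\Prob(Z_{11}\ge D_{1,n}\mid\mathcal X)\,\E[N_n\mid\mathcal X]\le1$. If $D_{1,n}\le\sqrt{2\log T}$, then \eqref{eq:anti} yields
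\begin{equation}\label{eq:wait}
\E[N_n\mid\mathcal X]\le Be^{D_{1,n}^2/2}.
\end{equation}
For larger $D_{1,n}$ the same bound holds because $N_n\le T$ and $B\ge1$.

Take expectations in \eqref{eq:count}, and apply \eqref{eq:wait} and then \eqref{eq:weight}:
\[
\E[T_i(T)]\le T\,\Prob(|Z|>u)+\Big(1+\frac{u^2+6}{\epsilon^2}\Big)+B\Big(e^{\mu_1^2/2}+\frac{u^2+6}{\epsilon^2}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
The conditions on $q$ and $\sigma$ make $c=\sup_{x\ge0}(x^q/\sigma^q-x^2)$ finite, so \eqref{eq:anti} holds with $B=C_be^{c/2}$. Let $L_i=\log(e\vee T\Delta_i^2)\ge1$ and $u=\sigma(2L_i)^{1/p}$. Then $T\,\Prob(|Z|>u)\le C_aTe^{-L_i}\le C_a/\Delta_i^2$. Since $\mu_1\in[0,1]$, Theorem~\ref{thm:count} gives
\begin{equation}\label{eq:arm}
\Delta_i\E[T_i(T)]\le C_1\big(L_i^{2/p}/\Delta_i+\Delta_i\big),\qquad
C_1=C_a+16(1+B)(2^{2/p}\sigma^2+6).
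\end{equation}
Summing over $i$ proves the first bound.

The second bound follows from the usual split by gap size. If $T\le K$, then $\Reg(T)\le T\le\sqrt{KT}$, so assume $T>K$. Put $\ell=1+\log K$ and $\delta=\sqrt{K/T}\,\ell^{1/p}$. The arms with $\Delta_i\le\delta$ contribute at most $T\delta$ in total. If $\Delta_i=r\delta$ with $r>1$, then $\log z\le z$ gives
\[
L_i\le\ell+\tfrac2p\log\ell+\tfrac4p\log(r^{p/2})\le(1+6/p)\,\ell\,r^{p/2}.
\]
With $C_2=(1+6/p)^{2/p}$, it follows that $L_i^{2/p}/\Delta_i\le C_2\ell^{2/p}/\delta=C_2T\delta/K$. By \eqref{eq:arm},
\[
\Reg(T)\le(1+C_1C_2)\,T\delta+C_1K\le(1+C_1C_2+C_1)\sqrt{KT}\,\ell^{1/p}.
\]
Finally, $\ell\le3\log K$ for $K\ge2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bdd}}\label{app:bdd}
\begin{proof}
Since $\Prob(Z\ge\sqrt{2\log T})=\rho$, condition \eqref{eq:anti} holds with $B=1/\rho$. Take $u=\sqrt{(2+\eta)\log T}$, so that $\Prob(|Z|>u)=0$. Theorem~\ref{thm:count} gives $\Delta_i\E[T_i(T)]\le C'(\log T/\Delta_i+\Delta_i)$ with $C'=C'(\eta,\rho)$, which proves the first bound. For the second we may again assume $T>K$. Splitting the gaps at $\delta=\sqrt{K\log T/T}$ gives $\Reg(T)\le(1+C')\sqrt{KT\log T}+C'K$.
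\end{proof}

\section{The Assumptions}

This appendix supports our reading of the hypotheses in \citep{kt}. It is not used in the proofs above.

\subsection{Failure of Two-sided Anti-concentration}\label{app:counter}
Let $Z=(1-V)/4$, where $V$ is exponential with mean 1. Then $\E[Z]=0$ and, for $x\ge0$,
\[
e^{-1-4x}=\Prob(V\ge1+4x)\le\Prob(|Z|\ge x)\le\Prob(V\ge4x-1)\le e^{1-4x}.
\]
Thus the printed hypotheses of \citep[Theorem 3]{kt} hold with $p=q=1$, $\sigma=1/8$ and $C_a=C_b=e$. Take two arms. Arm 1 has Bernoulli($3/4$) rewards, and arm 2 always pays $1/2$. Consider the event that round 1 pulls arm 1 and yields 0, that round 2 pulls arm 2, and that $Z_{2,n+2}>-\sqrt n/4$ for all $n\ge1$. Its probability is
\[
\frac18\prod_{n\ge1}\big(1-e^{-1-\sqrt n}\big)>0 .
\]
On this event, induction on $t\ge3$ gives $T_2(t-1)=t-2$ and $\theta_2(t)>1/4\ge\theta_1(t)$. Arm 1 is never pulled again, so the regret is linear in $T$.

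\subsection{Hoeffding's Bound and the Moment Generating Function}\label{app:subg}
Let $U_n$ be a sum of $n$ i.i.d.\ copies of a centered variable $X$. Hoeffding's bound states that $\Prob(\pm U_n\ge s)\le e^{-s^2/(2n)}$ for all $s\ge0$ and $n\ge1$. Definition~\ref{def:subg} implies it by Chernoff's method. Conversely, it gives for $\lambda>0$
\[
\big(\E[e^{\pm\lambda X}]\big)^n=\E[e^{\pm\lambda U_n}]
\le1+\int_0^\infty\lambda e^{\lambda s-s^2/(2n)}\,ds
\le1+\lambda\sqrt{2\pi n}\,e^{n\lambda^2/2}.
\]
Taking $n$-th roots and letting $n\to\infty$ yields $\E[e^{\pm\lambda X}]\le e^{\lambda^2/2}$.

\end{document}
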